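# Multiagent Matroid Upgrading: Pruning is Linear and Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiagent matroid upgrading, a coordinator lowers the costs of at most $k$ elements in order to minimize a sum of convex functions of the agents' minimum basis costs. Ma, Peng, Xu, Xu and Zhang proved that a greedy algorithm solves this problem in polynomial time, and in $O(k|V|^2)$ time on graphs.

We determine the complexity of the problem. A deterministic algorithm finds an optimal solution with $O(|E|)$ independence queries, which is best possible. On graphs it is a linear-time reduction to minimum spanning trees, so it can be run in expected linear time. The same bounds hold when upgrades come in several tiers and have unequal integer prices bounded by a constant, a setting in which greedy fails. They also hold for minimax objectives and interval fairness constraints. As a byproduct, we remove the $|V|\log|V|$ term from Gabow and Tarjan's 1984 bound for minimum spanning trees with a prescribed number of red edges.

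## 1 Introduction

A coordinator who can improve only a few components of several independent systems must weigh the total benefit against its distribution. Ma et al. [16] modeled this task as the *multiagent matroid upgrading problem* (MMUP). They showed that choosing upgrades greedily, one at a time, is optimal, and they asked what happens when upgrades consume different amounts of the quota.

We study a model that covers both settings. Agent $i\in[n]$ owns a matroid $\mathcal M^{(i)}$ of rank $r_i$ on a ground set $E^{(i)}$. The ground sets partition $E$, and we put $r=\sum_i r_i\le |E|$. Every element has costs $c_0(e)\ge c_1(e)\ge\dots\ge c_P(e)\ge0$, where $c_j(e)$ applies when $j$ units are invested in $e$. Given non-decreasing convex functions $F_i$, we seek a *plan* $\sigma:E\to\{0,\dots,P\}$ that solves

$$
\min_{\sum_e\sigma(e)\le k}\ \sum_{i\in[n]}F_i\big(\delta_\sigma(\mathcal M^{(i)})\big),\qquad
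\delta_\sigma(\mathcal M^{(i)})=\min_{B\text{ basis of }\mathcal M^{(i)}}\ \sum_{e\in B}c_{\sigma(e)}(e). \tag{$P$-MMUP}
$$

MMUP is the case $P=1$. An upgrade with price $p\le P$ is modeled by letting $c_j(e)$ drop only at $j=p$. Optimal plans stop being nested already for $P=2$. If one upgrade saves 2 at price 1 and another saves 3 at price 2, then the optimal plans for $k=1$ and $k=2$ are disjoint.

### 1.1 Applications

Both applications proposed in [16] naturally involve tiers.

**Network upgrading.** Each site maintains a spanning tree of its links. A link may be left alone, repaired or replaced, and these options take different numbers of working days.

**Neural network compression.** Each block has a cost modeled by a minimum basis. Stronger compression of a component uses more of a shared accuracy budget.

### 1.2 Our Contributions

> **Main Theorem.** A deterministic algorithm solves $P$-MMUP exactly with $(P+1)|E|+(P+1)^{O(P)}\,r$ independence queries. In particular, it solves MMUP with $2|E|+O(r)$ queries. For graphic matroids and fixed $P$, it takes $O(|E|)$ time plus minimum spanning tree (MST) computations on graphs with $O(|E|)$ edges in total.

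The strongest earlier bound we know for MMUP follows from Gabow and Tarjan [12]. For a matroid with red and green elements, they compute the cheapest basis for every possible number of red elements, as a sequence of swaps. One can apply this to each agent, with two copies of every element, and then keep the $k$ best marginal gains.

| | Tiers | Queries, general matroids | Time, graphs |
|---|---|---|---|
| Ma et al. [16] | $P=1$ | polynomial | $O(k\lvert V\rvert^2)$ |
| Via Gabow–Tarjan [12] | $P=1$ | $O(\lvert E\rvert+r\log r)$ | MST time $+\,O(\lvert V\rvert\log\lvert V\rvert)$ |
| This paper | any fixed $P$ | $O(\lvert E\rvert)$ | MST time; expected $O(\lvert E\rvert)$ |

Appendix A gives three lower bounds. First, $\Omega(|E|)$ queries are necessary. Second, the coefficient of $r$ must be exponential in $P$. Third, listing the greedy choices in order can require $\Omega(|E|\log|E|)$ queries, so no step-by-step implementation of greedy matches our bound.

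The main idea is a round-robin procedure. Each tier has its own copy of the ground set, and the tiers repeatedly nominate their cheapest unspanned copies. This yields linearly many tuples whose lightest member belongs to the minimum basis *for every choice of Lagrange multipliers*. For fixed $P$, a constant number of median tests then identifies a constant fraction of the optimal basis. A second layer of pruning divides the quota among the agents without computing their full cost curves.

**Connection to Budget-Constrained MST.** Spanning trees were the one case treated in [12] where the color constraint increased the running time. Appendix B closes this gap for any fixed number of colors, and also for a budget constraint with bounded integer weights.

### 1.3 Other Related Works

Frederickson and Srinivas [11] extended [12] to any fixed number of colors. Their bound for graphs retains the logarithmic factor, and Lemma 4.7 is their dominance property. Linear time was known for two-colored trees without costs [13] and for parametric MST problems on planar graphs [9]. For a fractional budget constraint with arbitrary prices, the best bound listed in [3] is $O(\log|E|)$ minimum basis computations. Our median tests follow Megiddo's prune-and-search method [17], and Lemma 5.1 adapts selection in sorted arrays [10].

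With unbounded prices the problem contains knapsack. A single matroid then admits an efficient approximation scheme [5], but no fully polynomial one in the oracle model [4]. For small integer prices, Eisenbrand, Rohwedder and Węgrzycki [7] find a basis of prescribed price, without costs, in time $P^{O(P)}\mathrm{poly}(|E|)$. Lemmas 4.5 and 4.6 adapt their single-color exchanges and averaging argument to costs. Liu, Oki and Xu [15] prove a sharp proximity theorem with costs for group-labeled bases. The last step of Section 5.2 is a proximity argument of the kind used for knapsack [8, 18]. These structural facts serve as tools here. Our contribution is the linear dependence on the size of the instance.

### 1.4 Paper Organization

Section 2 fixes notation. Section 3 states the algorithm and derives the Main Theorem from two key lemmas, which are proved in Sections 4 and 5. Section 6 treats the fairness variants, and Section 7 concludes. The appendices contain the lower bounds and the consequences for spanning trees.

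## 2 Preliminaries

- **Input:** the matroids, given by independence oracles or as connected graphs; the costs; an integer quota $k$; and the functions $F_i$.
- **Output:** a plan that spends at most $k$ units.
- **Objective:** the sum in ($P$-MMUP).

Arithmetic operations, comparisons and evaluations of $F_i$ take unit time. Medians and weighted quantiles are found in linear time [1]. We put $q=P+1$ and write $O_q(x)$ for $q^{O(q)}x$.

**Colored matroids.** A *colored matroid* $M$ of rank $\rho$ has weights $w$ and a partition of its ground set into *colors* $E_0,\dots,E_{q-1}$, each of which spans $M$. It is *reduced* if each color is a basis.

A *profile* is a vector $x\in\mathbb Z_{\ge0}^q$ with coordinate sum $\rho$. Its *price* is $\tau(x)=\sum_j jx_j$. A set $B$ has color counts $x(B)=(|B\cap E_j|)_j$ and price $\tau(B)=\sum_j j|B\cap E_j|$. We write $\chi_j$ for the $j$-th unit vector. For $\lambda\in\mathbb R^q$ and $e\in E_j$, let $w_\lambda(e)=w(e)+\lambda_j$.

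**Work.** We analyze both input models at once.

- With oracles, *work $O(x)$* means $O(x)$ queries and $O(x)$ other operations, given that each color is sorted by weight. A query to a minor is answered by one query to the original matroid.
- With graphs, it means $O(x)$ time plus MST computations on graphs with $O(x)$ edges in total. No sorting is assumed.

**Uniqueness assumption.** We assume that no nontrivial integer combination of weights with coefficients in $[-2q,2q]$ vanishes. This is arranged by adding $\varepsilon^\ell$ to the $\ell$-th weight, for a sufficiently small $\varepsilon>0$ that is handled symbolically. Distinct sets then have distinct weights, and a minimizer for the perturbed weights is also one for the original weights.

**Lemma 2.1 (Cut Property).** An element that is not spanned by the other elements of at most its weight lies in every minimum basis. An element that is spanned by strictly lighter elements lies in none.

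This standard fact has two consequences when weights are distinct. Deleting elements removes no other element from the minimum basis. Also, the minimum basis of a contraction $M/C$ is contained in that of $M$.

**Lemma 2.2.** Every profile $x$ has a unique lightest basis $B[x]$. The map $x\mapsto w(B[x])$ extends to a convex function $g$ on the convex hull of the profiles. For each profile $x$ there is a vector $\lambda$, called a *multiplier for $x$*, such that $w_\lambda$ has distinct values and its minimum basis is $B[x]$.

*Proof.* Let $g(x)$ be the minimum of $w\cdot z$ over the points $z$ of the base polytope with $z(E_j)=x_j$ for all $j$. This function is convex, and it is finite because every color contains a basis. For integral $x$ the feasible polytope is integral, by Edmonds' matroid intersection theorem [6]. This proves the first two claims.

Add a small $\eta>0$ to the weight of each element of $B[x]$, so that $B[x]$ remains optimal in this linear program. By duality there is a $\lambda$ such that, after $\lambda_j$ is also added to each color $j$, the basis $B[x]$ is minimum among all bases. Removing $\eta$ makes it the unique minimum basis for $w_\lambda$. A slight change of $\lambda$ removes all ties between elements. ∎

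To *reduce* a colored matroid, we replace each color by its own minimum basis. By Lemma 2.1 this preserves the minimum bases of every $w_\lambda$, and hence every $B[x]$.

## 3 An Optimal Pruning Algorithm

For agent $i$, replace each element $e$ by $q$ parallel copies, and give the $j$-th copy color $j$ and cost $c_j(e)$. Perturb these costs to obtain weights, reduce, and call the result $M_i$.

In any colored matroid of rank $\rho$, every integer $t\in[0,P\rho]$ is the price of some profile. Let $B_t$ denote the lightest basis of price $t$. Let $\Delta_i(t)$ be the least basis cost that agent $i$ can reach with at most $t$ units, and put $h_i(t)=F_i(\Delta_i(t))$.

> **Algorithm 1: Upgrading by Pruning**
> 1. Construct every $M_i$, discard the agents of rank zero, and set $k\leftarrow\min(k,Pr)$.
> 2. Find integers $t_i\in[0,Pr_i]$ with sum $k$ that minimize $\sum_i h_i(t_i)$.
> 3. For each $i$, compute the basis $B_{t_i}$ of $M_i$.
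> 4. Invest $j$ units in every element whose copy of color $j$ was chosen, and nothing elsewhere.

**Theorem 3.1.** Algorithm 1 returns an optimal plan. Step 1 consists of $q$ minimum basis computations on each input matroid, and Steps 2 and 3 take work $O_q(r)$.

This gives the Main Theorem, since Step 1 makes at most $q|E|$ queries. On graphs, the expected time is $O(q|E|)+O_q(|V|)$ with the MST algorithm of [14]. With [2], the same bound holds deterministically up to an inverse Ackermann factor.

**Lemma 3.2.** For $0\le t\le Pr_i$, the unperturbed cost of the basis $B_t$ of $M_i$ equals $\Delta_i(t)$.

*Proof.* A basis of price $t$ describes a plan that spends $t$ units and achieves at most the cost of that basis. Conversely, a plan that spends at most $t$ units, together with its minimum basis, describes a basis of copies with the same cost and price at most $t$. Raising colors one step at a time brings the price to $t$ without increasing the cost. ∎

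The analysis rests on the next two lemmas.

**Lemma 3.3 (Evaluation and Compression).** In a reduced colored matroid of rank $\rho\ge1$, each of the following takes work $O_q(\rho)$.

(a) Given $0\le t\le P\rho$, compute $B_t$.

(b) Given $0\le a\le b\le P\rho$, find a set $C$ that is contained in all of $B_a,\dots,B_b$ and satisfies $\rho-|C|=O(q^6(b-a+1))$.

After (b) we contract $C$ and reduce. For $t\in[a,b]$, the set $B_t\setminus C$ is the lightest basis of price $t-\tau(C)$ in the resulting minor. All later evaluations and compressions within $[a,b]$ can therefore be done in that minor.

**Lemma 3.4 (Allocation).** Let $0\le a_i\le b_i\le Pr_i$ be integers with $\sum_i a_i\le k\le\sum_i b_i$. Given the matroids $M_i$, work $O_q(r)$ suffices to minimize $\sum_i h_i(t_i)$ over integers $t_i\in[a_i,b_i]$ with sum $k$.

*Proof of Theorem 3.1.* Each $h_i$ is non-increasing, and it is constant from $Pr_i$ onward. Hence the minimum in Step 2 is the optimum of the instance, up to the constant contributed by agents of rank zero. By Lemma 3.2 the returned plan attains it. Lemma 3.4 bounds the work of Step 2, and Lemma 3.3(a) bounds that of Step 3. ∎

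## 4 Single Agent Upgrading

This section proves Lemma 3.3. Throughout, $M$ is a reduced colored matroid of rank $\rho\ge 1$, and $i,j$ denote colors.

### 4.1 Prescribed Profiles

**Lemma 4.1 (Round Robin).** Let $q\ge2$. With work $O(q\rho)$ we can find at most $\rho+1$ tuples $(e_0,\dots,e_{q-1})$, with $e_j\in E_j$, that have the following properties.

(a) For every $\lambda$, a member of a tuple that is strictly lighter under $w_\lambda$ than the other members lies in every minimum basis for $w_\lambda$.

(b) Choosing one member from each of at least half of the tuples yields at least $\rho/(2q)$ distinct elements.

*Proof.* In the oracle model, start with $I=\emptyset$ and repeat the following until $I$ is a basis. For each $j$, let $e_j$ be the lightest element of $E_j$ that is not spanned by $I$, and record this tuple. Then add its members to $I$ one at a time, skipping any that would create a dependence.

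After a round, $I$ spans the recorded tuple, so the tuples are disjoint. Each round adds between $1$ and $q$ elements, so there are between $\rho/q$ and $\rho$ tuples. This proves (b). An element found to be spanned is never examined again, so the work is $O(q\rho)$.

For (a), let $e$ be the strictly lightest member of a tuple, and consider $I$ at the time this tuple was recorded. Suppose that $f\in E_j$, $f\ne e$ and $w_\lambda(f)\le w_\lambda(e)$. Then $w(f)<w(e_j)$, so $I$ spans $f$. Since $I$ does not span $e$, Lemma 2.1 applies.

For graphs we avoid sorting by using the stars of Borůvka's algorithm. For each of the $\rho+1$ vertices, record the lightest incident edge of each color. The strictly lightest member is the unique lightest edge at that vertex, which gives (a). Each edge occurs in at most two tuples, and $(\rho+1)/4\ge\rho/(2q)$, which gives (b). ∎

Suppose that $\lambda^*$ is an unknown vector. A *test* $(i,j,\theta)$ either ends the whole computation with the desired basis, or reports that $\lambda_i^*-\lambda_j^*>\theta$, or reports that $\lambda_i^*-\lambda_j^*<\theta$. We only use tests with $\theta=w(e_j)-w(e_i)$ for some $e_i\in E_i$ and $e_j\in E_j$.

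**Lemma 4.2 (Pruning).** With $O(q^2\log q)$ tests and $O(q^3\rho)$ further work, we either finish or find a set $C$ with $|C|\ge\rho/(2q)$. This set lies in every minimum basis for $w_\lambda$, for every $\lambda$ that agrees with the reports.

*Proof.* Take the tuples of Lemma 4.1 and fix a pair of colors $i,j$. The order of $e_i$ and $e_j$ under $w_\lambda$ is determined by comparing $\lambda_i-\lambda_j$ with the threshold $w(e_j)-w(e_i)$. Testing the median threshold of the undecided tuples decides this order, strictly, for at least half of them. After $\lceil2\log_2q\rceil$ tests, at most a $1/q^2$ fraction of the tuples is undecided.

Do this for all $\binom q2$ pairs. At least half of the tuples are then completely ordered. Let $C$ consist of their lightest members. ∎

**Lemma 4.3.** For any profile $x$, the basis $B[x]$ can be computed with work $O_q(\rho)$.

*Proof.* We use induction on $q$. For $q=1$ the ground set is the answer. For $q\ge2$, let $\lambda^*$ be a multiplier for $x$.

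To perform a test $(i,j,\theta)$, add $\theta$ to the weights of color $i$ and merge colors $i$ and $j$. Perturb with a new, smaller infinitesimal, and reduce. By induction we obtain a lightest basis $B'$ among those with $x_i+x_j$ elements of the merged color and $x_\ell$ elements of every other color $\ell$. Its original profile is $x+m(\chi_i-\chi_j)$ for some integer $m$. Since $B[x]$ was also a candidate,

$$w(B')+m\theta\le w(B[x]).$$

If $m=0$, then $B'=B[x]$ and we finish. Otherwise, since $B[x]$ is the unique minimum basis for $w_{\lambda^*}$,

$$w(B[x])<w(B')+m(\lambda_i^*-\lambda_j^*).$$

Hence $m(\lambda_i^*-\lambda_j^*-\theta)>0$, and the sign of $m$ answers the test.

Lemma 4.2 now yields a set $C\subseteq B[x]$. Contract it, reduce, and continue with the profile $x-x(C)$ until the rank is zero. Each round multiplies the rank by at most $1-1/(2q)$, so the ranks of all rounds sum to at most $2q\rho$.

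The work per unit of rank therefore satisfies $\kappa(q)\le q^{O(1)}(\kappa(q-1)+1)$, which gives $\kappa(q)=q^{O(q)}$. Each level of the induction multiplies the number of terms in a symbolic weight by at most four, so symbolic comparisons fit within the same bound. ∎

For $P=1$ we have $B_t=B[(\rho-t,t)]$, and each test is a single minimum basis computation. This already proves Lemma 3.3(a) for MMUP.

### 4.2 Prescribed Prices

For a scalar $\mu$ and $e\in E_j$, let $w^\mu(e)=w(e)+j\mu$, and put $g^\mu=g+\mu\tau$. Call $\mu$ *regular* if $w^\mu$ has distinct values. In that case we call its minimum basis the *Lagrangian basis* for $\mu$.

**Lemma 4.4.** For every integer $t\in[0,P\rho]$ there is a Lagrangian basis with price in $(t-P,t]$, and one can be found with work $O_q(\rho)$.

*Proof.* By the uniqueness assumption, exactly one pair of elements ties at each irregular $\mu$. As $\mu$ increases past this point, every other element keeps its set of lighter elements. So the minimum basis either stays the same or replaces the higher-colored member of the pair by the lower-colored one. Its price thus descends from $P\rho$ to $0$ in steps of at most $P$. Hence a suitable regular $\mu^*$ exists.

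We repeatedly apply Lemma 4.2 with $\lambda_j^*=j\mu^*$, contract and reduce. We maintain the open interval $J\ni\mu^*$ of scalars that agree with all reports so far. For every regular $\mu\in J$, the Lagrangian basis consists of the contracted elements and the minimum basis of the current minor.

A test compares $\mu^*$ with the irregular value $\mu=\theta/(i-j)$. If $\mu\notin J$, the answer is known. Otherwise we compute the Lagrangian basis just to the right of $\mu$, by breaking the tie in favor of the lower color. If its price is in $(t-P,t]$, we finish. A larger price means $\mu^*>\mu$, and a smaller price means $\mu^*<\mu$.

If the rank reaches zero, the contracted elements form the Lagrangian basis for $\mu^*$. The ranks decrease geometrically as before. ∎

**Lemma 4.5 (Exchange).** Let $A$ be the Lagrangian basis for $\mu$, and let $x$ be its profile. Let $y$ be a profile, $I$ a set of colors, and $m\ge1$ an integer with $\sum_{i\in I}(y_i-x_i)\ge q^2m$. Then there are $i\in I$ and $j\notin I$ such that, for $s=1,\dots,m$, the vector $y+s(\chi_j-\chi_i)$ is a profile and

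$$g^\mu\big(y+s(\chi_j-\chi_i)\big)<g^\mu(y).$$

*Proof.* All minimum bases in this proof refer to $w^\mu$. Split $B[y]$ into the set $X$ of elements with colors in $I$ and the remainder $C$. The basis $A$ has at least $|C|+q^2m$ elements with colors outside $I$. The minimum basis of $M/C$ is a subset of $A$ that misses exactly $|C|$ of its elements. It therefore contains a set $Y$ of at least $qm$ elements of a single color $j\notin I$.

Restrict $M/C$ to $X\cup Y$. Here $X$ is a basis, and the minimum basis contains $Y$. So the minimum basis omits at least $qm$ elements of $X$, including at least $m$ of a single color $i\in I$. These remain omitted when we also contract $X\setminus E_i$.

The minimum basis of this last minor thus arises from its basis $X\cap E_i$ by exchanging some $m'\ge m$ elements for elements of $Y$, and it is strictly lighter than $X\cap E_i$. Restoring the contracted elements gives $g^\mu(y+m'(\chi_j-\chi_i))<g^\mu(y)$. The claim follows from the convexity of $g^\mu$. ∎

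Put $L=\operatorname{lcm}(1,\dots,P)$ and $D=3q^3L$, and write $W(t)=w(B_t)$.

**Lemma 4.6.**

(a) For every Lagrangian basis $A$ and every $t$, we have $\|x(B_t)-x(A)\|_\infty\le4q^4+2|\tau(A)-t|$.

(b) If $s\ge0$ and $s+D\le s'\le P\rho-L$, then $W(s)-W(s+L)\ge W(s')-W(s'+L)$.

*Proof.* Let $A$ be the Lagrangian basis for $\mu$. Put $x=x(A)$, $y=x(B_t)$ and $z_p=\sum_{i<p}(y_i-x_i)$. Then

$$z_0=z_q=0,\qquad z_1+\dots+z_P=\tau(A)-t. \tag{1}$$

If $z_p\ge q^2m$, then Lemma 4.5 applies to the colors below $p$ and gives a direction that raises the price. If $z_p\le-q^2m$, it applies to the colors from $p$ upward and gives a direction that lowers the price.

(a) Suppose that some $z_p\ge2q^3$ and some $z_{p'}\le-2q^3$. Taking $m=2q$, we get a direction $u$ that raises the price by $\alpha$ and a direction $v$ that lowers it by $\beta$, where $1\le\alpha,\beta\le P$. The vector $y'=y+\beta u+\alpha v$ is integral and is the midpoint of the profiles $y+2\beta u$ and $y+2\alpha v$. So $y'$ is a profile with $g^\mu(y')<g^\mu(y)$. As $\tau(y')=t$, this contradicts the definition of $B_t$.

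Hence either all $z_p$ are below $2q^3$ or all are above $-2q^3$. In both cases (1) gives $|z_p|\le2q^4+|\tau(A)-t|$ for every $p$. The claim follows from $y_i-x_i=z_{i+1}-z_i$.

(b) By Lemma 4.4, we can choose $A$ with $s+q^3L<\tau(A)\le s+q^3L+P$. For $t=s$, equation (1) gives some $z_p\ge q^2L$. Lemma 4.5 with $m=L$ provides a direction that raises the price by some $\alpha\le P$. Taking $L/\alpha$ steps in this direction shows that $W(s+L)+\mu L<W(s)$.

For $t=s'+L$ we have $t-\tau(A)\ge q^3L$, and the symmetric argument gives $W(s')-\mu L<W(s'+L)$. Therefore

$$W(s)-W(s+L)>\mu L>W(s')-W(s'+L).\qquad ∎$$

**Lemma 4.7 (Dominance [11]).** Let $u,y$ be profiles and let $j$ be a color such that $u_i\ge y_i$ for all $i\ne j$. Then $B[u]\cap E_j\subseteq B[y]$.

*Proof.* Take multipliers $\lambda$ for $u$ and $\nu$ for $y$, shifted by constants so that $\lambda_j=\nu_j$. Let $\xi$ be their coordinatewise maximum, and let $B'$ be a minimum basis for $w_\xi$.

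If $\xi_i=\lambda_i$, then passing from $\lambda$ to $\xi$ fixes the weights of color $i$ and lowers no weight. So $B'\supseteq B[u]\cap E_i$ by Lemma 2.1. Likewise, $B'\supseteq B[y]\cap E_i$ if $\xi_i=\nu_i$, which includes the case $i=j$. Thus $B'$ has at least $y_i$ elements of every color $i$. Its profile is therefore $y$, and so $B'=B[y]$. The claim follows because $\xi_j=\lambda_j$. ∎

*Proof of Lemma 3.3.* (a) Find a Lagrangian basis $A$ with price in $(t-P,t]$. By Lemma 4.6(a), the profile of $B_t$ is one of $q^{O(q)}$ profiles of price $t$ near $x(A)$. Apply Lemma 4.3 to each of them and keep the lightest basis.

(b) Find a Lagrangian basis with price in $(a-P,a]$, and let $x$ be its profile. Put $s=4q^4+2(b-a+P)$. By Lemma 4.6(a), $\|x(B_t)-x\|_\infty\le s$ for all $t\in[a,b]$.

For each color $j$ with $x_j\ge Ps$, form a profile $u^j$ from $x$ by subtracting $Ps$ in coordinate $j$ and adding $s$ in every other coordinate. Let $C$ be the union of the sets $B[u^j]\cap E_j$. By Lemma 4.7, $C\subseteq B_t$ for all $t\in[a,b]$. Moreover, $|C|\ge\sum_j(x_j-Ps)=\rho-qPs$. ∎

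## 5 Multiple Agent Upgrading

This section proves Lemma 3.4. Put $R=D+L=O_q(1)$.

A *slot* is a pair $(i,t)$ with $a_i<t\le b_i$, and it stands for the $t$-th unit given to agent $i$. We call priorities $\pi_i(t)$ *admissible* if they are non-increasing in $t$ and each can be computed in time $O_q(1)$ from the values $\Delta_i(t')$ with $|t'-t|\le R$.

Order the slots by decreasing priority, breaking ties by increasing $i$ and then by increasing $t$. The first $k-\sum_i a_i$ slots are *selected*. The *prefix allocation* $u$ gives agent $i$ its lower bound $a_i$ plus its number of selected slots.

**Lemma 5.1.** For admissible priorities, the prefix allocation can be computed with work $O_q(r)$.

*Proof.* We maintain intervals $[\alpha_i,\beta_i]\ni u_i$, initially $[a_i,b_i]$. A slot $(i,t)$ is *open* if $\alpha_i<t\le\beta_i$. Put $\ell_i=\beta_i-\alpha_i$, $N=\sum_i\ell_i$ and $K=k-\sum_i\alpha_i$. Exactly the first $K$ of the $N$ open slots are selected.

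Agents with $\ell_i=0$ are set aside. For every other agent, we keep $M_i$ compressed to the range $[\alpha_i-R,\beta_i+R]\cap[0,Pr_i]$. By Lemma 3.3, evaluating the priority of an open slot, or compressing further, then takes work $O_q(\ell_i)$.

Suppose that $K\le N/2$. For each remaining agent, evaluate the slot $(i,s_i)$ with $s_i=\alpha_i+\lceil3\ell_i/4\rceil$. Consider the agents in the order of these slots, and let $j$ be the first at which the running sum of the $\ell_i$ reaches $3N/4$. Weighted selection finds $j$ without sorting.

At least $9N/16>K$ open slots come no later than $(j,s_j)$, so this slot is not selected. We may therefore set $\beta_i=s_i-1$ for $j$ and all later agents. These agents hold more than $N/4$ open slots, and each loses more than a quarter of its own. Thus $N$ falls by at least $N/16$.

If $K>N/2$, we apply the same argument to the unselected slots in reverse order. That is, we evaluate $s_i=\beta_i+1-\lceil3\ell_i/4\rceil$ and set $\alpha_i=s_i$ for the agents concerned.

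A round takes work $O_q(N)$, including the new compressions. Initially $N\le Pr$, so the total work is $O_q(r)$. ∎

We also use the following property of a non-decreasing convex function $F$. If $v\ge v'$ and $\gamma\ge\gamma'\ge0$, then

$$F(v)-F(v-\gamma)\ \ge\ F(v)-F(v-\gamma')\ \ge\ F(v')-F(v'-\gamma'). \tag{2}$$

### 5.1 Unit Prices

Let $P=1$. By Lemma 4.4, every $B_t$ is a Lagrangian basis, so $W$ has a supporting line at every $t$. Letting $\varepsilon\to0$ shows that each $\Delta_i$ is convex, as is known from [12, 16]. By (2), the priorities $\pi_i(t)=h_i(t-1)-h_i(t)$ are admissible.

The value of any allocation is $\sum_i h_i(a_i)$ minus the priorities of the slots it uses. Hence the prefix allocation is optimal, and Lemma 5.1 proves Lemma 3.4 for MMUP.

### 5.2 General Prices

For $P\ge2$, the functions $h_i$ need not be convex. We first solve the problem for their convex envelopes and then correct the solution. Each $h_i$ is considered only on the integers of $[a_i,b_i]$.

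**Observation 5.2.** Let $\mu$ be real, and let $m$ minimize $\phi(t)=h_i(t)+\mu t$. If $|t-m|\ge R$, then moving $t$ by $L$ toward $m$ does not increase $\phi$.

*Proof.* Letting $\varepsilon\to0$ transfers Lemma 4.6(b) from $W$ to $\Delta_i$. By (2) it holds for $h_i$, and hence for $\phi$. If $t\ge m+R$, it gives $\phi(t-L)-\phi(t)\le\phi(m)-\phi(m+L)\le0$. If $t\le m-R$, it gives $\phi(t)-\phi(t+L)\ge\phi(m-L)-\phi(m)\ge0$. ∎

Let $\bar h_i$ be the lower convex envelope of $h_i$. Call an integer $t$ a *contact point* if $\bar h_i(t)=h_i(t)$. The endpoints of the domain and all breakpoints of $\bar h_i$ are contact points.

**Observation 5.3.** Consecutive contact points are less than $R$ apart, and the priorities $\pi_i(t)=\bar h_i(t-1)-\bar h_i(t)$ are admissible.

*Proof.* Let $m<m'$ be consecutive contact points, and let $-\mu$ be the slope of $\bar h_i$ between them. Both points minimize $h_i(t)+\mu t$. If $m'-m\ge R$, then by Observation 5.2 so does $m'-L$, which would be a contact point strictly between them.

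It follows that on $[t-1,t]$, the function $\bar h_i$ agrees with the envelope of $h_i$ restricted to $[t-R,t+R]\cap[a_i,b_i]$. The priorities are non-increasing because $\bar h_i$ is convex. ∎

*Proof of Lemma 3.4.* We may assume $k>\sum_i a_i$. Compute the prefix allocation $u$ for the priorities of Observation 5.3. Suppose that the last selected slot belongs to agent $j$ and has priority $\mu$. Put $\phi_i(t)=h_i(t)+\mu t$.

*Rounding to contact points.* Each $u_i$ minimizes $\bar h_i(t)+\mu t$. An agent $i\ne j$ receives either all or none of its slots of priority $\mu$. So $u_i$ is an endpoint of the interval of minimizers and hence a contact point, and we put $m_i=u_i$. Let $m_j$ be the largest contact point of agent $j$ that is at most $u_j$. Then every $m_i$ minimizes $\phi_i$, and

$$0\le k-\sum_i m_i<R. \tag{3}$$

*Bounding the correction.* Among the optimal allocations, choose $t$ with $\sum_i|t_i-m_i|$ smallest. Since the total is fixed at $k$, optimal allocations are exactly those minimizing $\sum_i\phi_i(t_i)$. We claim that

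$$\sum_i|t_i-m_i|\le Z:=5R^4. \tag{4}$$

A *move* of agent $i$ shifts $t_i$ by $L$ toward $m_i$ if $|t_i-m_i|\ge R$, and sets $t_i=m_i$ if $0<|t_i-m_i|<R$. A move has length less than $R$ and does not increase $\phi_i$.

Suppose that $\sum_i(t_i-m_i)^+\ge2R^4$. If at least $R^2$ agents have $t_i>m_i$, then $R$ of them have moves of equal length. Otherwise some agent has $t_i-m_i\ge2R^2$ and can make $R$ successive moves of length $L$. In either case, $R$ downward moves of a common length $\alpha<R$ are available. Similarly, if $\sum_i(m_i-t_i)^+\ge2R^4$, then $R$ upward moves of a common length $\beta<R$ are available.

If both sums were this large, then $\beta$ downward moves and $\alpha$ upward moves would give an optimal allocation closer to $m$. So one sum is below $2R^4$. By (3), the other is below $2R^4+R$. This proves (4).

*Finding the correction.* Evaluate $h_i(m_i+d)$ for all $i$ and all $|d|\le Z$ with $m_i+d\in[a_i,b_i]$. By Lemma 3.3(a) this takes work $O_q(r)$. For each $d\ne0$, use linear-time selection to list the $Z$ eligible agents with the smallest values $h_i(m_i+d)-h_i(m_i)$, or all eligible agents if there are fewer.

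By (4), at most $Z$ agents deviate from $m$ in the allocation $t$. Suppose that an agent deviates by $d$ and is not on the list for $d$. Then some agent on that list does not deviate, and transferring the deviation to it does not increase the objective. Repeating this gives an optimal allocation in which only listed agents deviate, each by at most $Z$. There are at most $2Z^2$ listed agents, so dynamic programming over the sum of the deviations finds an optimum in time $Z^{O(1)}=O_q(1)$. ∎

## 6 Further Extensions

The two variants considered in [16] can be solved within the same bounds, for every $P$.

### 6.1 Minimax Objective

**Theorem 6.1.** The bounds of Theorem 3.1 hold for minimizing $\max_i F_i(\delta_\sigma(\mathcal M^{(i)}))$. Here the functions $F_i$ need only be non-decreasing.

*Proof.* In Step 2, take the prefix allocation $u$ for the admissible priorities $\pi_i(t)=h_i(t-1)$. Let $H=h_j(u_j)$ be the largest resulting value. If $u_j=Pr_j$, then no plan does better for agent $j$.

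Otherwise the unselected slot $(j,u_j+1)$ has priority $H$, so at least $k+1$ slots have priority at least $H$. An allocation of value less than $H$ would have to use all of them, which exceeds the quota. ∎

### 6.2 Interval Fairness Constraints

Now agent $i$ must receive between $p_i$ and $p_i'$ units. We assume feasibility, that is, $p_i\le\min(p_i',P|E^{(i)}|)$ for all $i$ and $\sum_i p_i\le k$.

**Theorem 6.2.** The bounds of Theorem 3.1 hold under interval fairness constraints.

*Proof.* An agent with $p_i\ge Pr_i$ reaches its least possible cost with exactly $p_i$ units, by fully upgrading a minimum basis for $c_P$ and placing the remaining units arbitrarily. Remove these agents and subtract their units from $k$.

For the other agents, put $a_i=p_i$ and $b_i=\min(p_i',Pr_i)$. As every $h_i$ is non-increasing, some optimal plan spends exactly $\min(k,\sum_i b_i)$ units within these intervals. Lemma 3.4 now applies. ∎

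## 7 Conclusion

For unit prices, and more generally for bounded integer prices, fair upgrading takes asymptotically as many queries as finding a minimum basis. On graphs it is equivalent to the MST problem under linear-time reductions. Our bounds do not determine the best coefficient of $r$, which lies between $2^{\Omega(P)}$ and $(P+1)^{O(P)}$. It would also be interesting to know whether the fractional problem with unbounded prices can be solved with linearly many queries.

## A Lower Bounds

**Theorem A.1.** The following worst-case bounds hold for deterministic algorithms.

(a) Solving MMUP requires $|E|-1$ queries.

(b) Listing the choices of the greedy algorithm of [16] in order requires $\Omega(|E|\log|E|)$ queries.

(c) For even $P\ge4$, solving $P$-MMUP requires $\Omega(2^Pr/P^4)$ queries, on arbitrarily large instances with $|E|=2r$.

*Proof.* In (a) and (b) there is one agent, and $F$ is the identity.

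(a) Let $k=1$, give all elements the costs $(c_0,c_1)=(1,0)$, and let all elements but one be loops. The algorithm must identify the exception, and a negative answer rules out at most one candidate.

(b) Take elements $e_1,\dots,e_\rho$ with costs $(\rho+1,0)$ and elements $f_1,\dots,f_\rho$, where $f_j$ has costs $(j,j)$. For an unknown permutation $\pi$, let the matroid be the direct sum of the parallel pairs $\{e_{\pi(j)},f_j\}$. Upgrading $e_{\pi(j)}$ saves $j$, so greedy chooses $e_{\pi(\rho)},e_{\pi(\rho-1)},\dots$ in this order. For $k=\rho/2$ there are $\rho!/(\rho/2)!$ possible outputs, and each query has two possible answers.

(c) We use many copies of the paving matroid of [4]. Put $\rho=P/2$, and let $T$ be the most frequent sum of a $\rho$-subset of $[P]$. These sums form an interval of $\rho^2+1$ integers, so at least $\binom P\rho/(\rho^2+1)>1$ subsets have sum $T$. Each extreme sum occurs only once, so $T-1$ and $T+1$ also occur.

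Take an odd number $n$ of agents, each with its own copy of $[P]$. An agent's bases are the $\rho$-subsets whose sum differs from $T$. One unknown agent also has one *hidden* basis of sum $T$. These are sparse paving matroids, because two sets with equal sums never differ by a single swap. Element $e$ has price $e$, upgraded cost $P-e$, and a prohibitively large default cost. Let $F_i(v)=v^2$ and $k=nT$, and put $H=\rho P-T>0$.

In an optimal plan, every agent uses a basis of upgraded elements. Write their sums as $T+d_i$. Then $\sum_i d_i\le0$, at most one $d_i$ is zero, and the objective is

$$\sum_i(H-d_i)^2=nH^2-2H\sum_i d_i+\sum_i d_i^2\ \ge\ nH^2+n-1.$$

Equality is attained by using the hidden basis and splitting the other agents evenly between $d_i=1$ and $d_i=-1$. Conversely, equality forces the hidden basis to be used and the whole quota to be spent on the chosen bases. So every optimal plan reveals the hidden basis and its owner.

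Each query rules out at most one candidate, and the number of candidates is at least $n\binom P\rho/(\rho^2+1)=\Omega(2^Pr/P^4)$. ∎

## B Connection to Budget-Constrained MST

**Theorem B.1.** For fixed $P$ and $q$, each of the following problems reduces, in deterministic linear time, to MST computations of linear total size.

(a) Find a cheapest spanning tree of total weight at most $k$, where edge weights lie in $\{0,\dots,P\}$.

(b) Find a cheapest spanning tree with a prescribed number of edges of each of $q$ colors.

*Proof.* Shift the costs to be non-negative, and let $\Gamma$ exceed their sum. For (a), let $c_j(e)$ be the cost of $e$ when $j$ is at least the weight of $e$, and $\Gamma$ otherwise. Apply Theorem 3.1 to this single agent, with $F$ the identity. For (b), give every edge a parallel copy of cost $\Gamma$ in each other color, reduce, and apply Lemma 4.3. In both cases the instance is feasible exactly when the resulting tree costs less than $\Gamma$, and that tree is then optimal. ∎

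Conversely, take one agent with $F$ the identity, default costs $\Gamma$, the given costs as upgraded costs, and $k=|V|-1$. Every optimal upgrade set is then an MST. Hence graphic MMUP is equivalent to the MST problem under linear-time reductions.
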